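# Faster convergence of parallel splitting ALM-based algorithms for almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented Lagrangian method (ALM) is often split into parallel subproblems when a linearly constrained convex program has a separable objective. Xu and He proved that one such splitting converges to a saddle point. The best general rates known for the KKT residual of the last iterate are $o(k^{-1/2})$ for methods of this kind and $o(1/k)$ for their accelerated versions. We double both exponents, the second up to logarithmic factors, for Lebesgue-almost every right-hand side of the constraint. We assume finite dimensions, blocks of full column rank, exact subproblem solutions and the existence of a saddle point, but no smoothness, strong convexity or error bound. First, the unchanged method of Xu and He has residual $o(1/k)$ for almost every right-hand side, and this exponent is sharp. Second, we combine their predictor with a new correction step. The resulting parallel method converges to a saddle point with residual $O(1/k)$ after $k$ parallel rounds. For each fixed starting point and choice of parameters, its residual is $O((\log k)^{3+\delta}/k^2)$ for almost every right-hand side and every $\delta>0$. We also bound the Hausdorff dimension of the sets where intermediate rates fail.

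**Keywords** Convex programming · Augmented Lagrangian method · Parallel computing · Convergence rate · Generic properties

**Mathematics Subject Classification (2010)** 90C25 · 90C06 · 90C31

## 1 Introduction

A basic model of convex programming is $\min\{\theta(x)\mid \mathcal Ax=b,\ x\in\mathcal X\}$. The augmented Lagrangian method (ALM) solves it by alternately minimizing

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(\mathcal Ax-b)+\frac\beta2\|\mathcal Ax-b\|^2$$

in $x$ and updating the multiplier $\lambda$, where $\beta>0$ is a penalty parameter. We study the separable case

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b;\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Each $\theta_i:\Re^{n_i}\to\Re\cup\{+\infty\}$ is closed, proper and convex, each $\mathcal X_i$ is a closed convex set meeting $\operatorname{dom}\theta_i$, and each $A_i\in\Re^{l\times n_i}$ has full column rank. We write $\theta=\sum_i\theta_i$, $\mathcal X=\prod_i\mathcal X_i$, $\mathcal A=(A_1,\dots,A_m)$ and $w=(x;\lambda)$. As in [22], the subproblems

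$$\min\Big\{\theta_i(x_i)+\frac r2\|A_ix_i-y_i\|^2\ \Big|\ x_i\in\mathcal X_i\Big\},\qquad r>0,\ y_i\in\Re^l,\tag{1.2}$$

are assumed to be easy, and we solve them exactly. A *round* solves one such subproblem for each block, in parallel.

The direct Jacobian decomposition of the ALM may diverge [9]. Known remedies include a short relaxation step [9], proximal terms [6] and a rank-two correction [10]. Xu and He [22] use the regularized Jacobian predictor

$$\begin{cases}\tilde\lambda^k=\lambda^k-\beta(\mathcal Ax^k-b),\\[2pt] \tilde x_i^k=\arg\min\big\{\theta_i(x_i)-(\tilde\lambda^k)^TA_ix_i+\frac{(1+\tau)\beta}2\|A_i(x_i-x_i^k)\|^2\mid x_i\in\mathcal X_i\big\},\quad i=1,\dots,m,\end{cases}\tag{1.3}$$

followed by the correction

$$w^{k+1}=w^k-\alpha M(w^k-\tilde w^k),\tag{1.4}$$

where $M$ is recalled in Subsect. 2.2. Their main theorem says that if a saddle point exists, $\tau>(m-4)/4$ and $\alpha\in(0,1)$, then $w^k$ converges to a saddle point.

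We now review what is known about the speed of convergence. For methods of this type, the KKT residual of the last iterate is $o(k^{-1/2})$; see [5,6]. Anchoring and momentum improve this to $O(1/k)$ and $o(1/k)$ [3,20]. Chen et al. [4] showed that the exponent $1/2$ for the ADMM, and the exponent $1$ for linear-span accelerations of the linearized ADMM, are optimal in the worst case. Their hard instances depend on the iteration horizon.

Faster rates have been obtained under further hypotheses. Wei et al. [21] assume a dual error bound. Under quadratic dual growth, they reduce the objective error and the infeasibility to $\mathrm{tol}$ in $O(\mathrm{tol}^{-4/5}\log(1/\mathrm{tol}))$ steps. A primal-dual error bound holds for almost every joint perturbation of $b$ and of the objective by a linear term, by Mignot's theorem; see [16]. Varying $b$ alone does not give such a bound (Sect. 5).

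Our purpose is to show that faster rates hold for every objective, for almost every $b$. Let $d$ be the dimension of the set of feasible right-hand sides. "Almost every" refers to $d$-dimensional Lebesgue measure, and the following statements concern those $b$ for which a saddle point exists.

1. The unchanged method (1.3)-(1.4) has residual $o(1/k)$ for almost every $b$, for all admissible parameters and all starting points (Theorem 1). The exponent cannot be increased (Proposition 1).
2. A new method, which uses the predictor (1.3) with $\tau\downarrow-1$, converges to a saddle point with residual $O(1/k)$ for every $b$ (Theorem 2). For each fixed starting point and choice of parameters, its residual is $O((\log k)^{3+\delta}/k^2)$ for almost every $b$ and every $\delta>0$ (Theorem 3).

For both methods we bound the Hausdorff dimension of the set where an intermediate rate fails. Theorem 4 gives a non-asymptotic version of the second result, with a $\sqrt d$ dependence on the dimension.

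The new method is assembled from known parts: double smoothing of the dual [7], continuation in the smoothing parameter [21], a relative stopping test [16], restarts on a logarithmic grid [17], and a gradient-reduction scheme [13,15]. The measure estimate in Lemma 2 is also classical. What is new, to our knowledge, is the almost-everywhere rates and the two arguments behind them. One turns control of the multiplier alone into a last-iterate rate (Lemma 4). The other applies the measure estimate to all the smoothed problems simultaneously (Subsect. 4.3).

Sect. 2 collects preliminaries, and Sect. 3 describes the new method. The rates are proved in Sect. 4. Sect. 5 gives the sharpness example, and Sect. 6 concludes.

## 2 Preliminaries

Let $f$ equal $\theta$ on $\mathcal X$ and $+\infty$ elsewhere, and let $\mathcal B=\mathcal A(\operatorname{dom}f)$. Let $\mathcal V$ be the subspace parallel to $\operatorname{aff}\mathcal B$, let $P$ be the orthogonal projection onto $\mathcal V$, and assume $d=\dim\mathcal V\ge1$. Balls, measures and subgradients in $\operatorname{aff}\mathcal B$ are taken relative to this affine space, which we identify with $\mathcal V$ by a translation.

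We denote by $\mathcal B^*$ the set of $b$ for which the Lagrangian of (1.1) has a saddle point, and assume $\mathcal B^*\ne\emptyset$. If $\mathcal X$ is compact, for example, then $\mathcal B^*\supset\operatorname{ri}\mathcal B$. The relative boundary of a $d$-dimensional convex set has Hausdorff dimension at most $d-1$.

### 2.1 A variational characterization of (1.1)

The saddle points form the closed convex set $\Omega^*=\{w\mid0\in T(w)\}$, where

$$T(w)=(\partial f(x)-\mathcal A^T\lambda)\times\{\mathcal Ax-b\}$$

is monotone and has closed graph. Set

$$D=\beta\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m),\qquad c=m/\beta,\qquad W=\operatorname{diag}(D,cI_l),$$

so that $\|\mathcal Ax\|^2\le c\|x\|_D^2$. The KKT residual is

$$\operatorname{Res}(w)=\inf\{\|\xi\|_{W^{-1}}\mid\xi\in T(w)\}.$$

For $\xi=(a;e)\in T(w)$ and $w^*\in\Omega^*$, the subgradient inequalities at $x^*$ and at $x$ give

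$$0\le\Delta(x):=f(x)-f(x^*)-(\lambda^*)^Te\le\xi^T(w-w^*).\tag{2.1}$$

Hence, along a bounded sequence, every rate for $\operatorname{Res}$ is also a rate for $\|\mathcal Ax-b\|$ and for $|\theta(x)-\theta(x^*)|$.

### 2.2 A variational characterization of (1.3)-(1.4)

We use the prediction-correction framework of He and Yuan [11]:

$$\xi^k:=Q(w^k-\tilde w^k)\in T(\tilde w^k),\qquad H(w^k-w^{k+1})=\xi^k,\tag{2.2}$$

where $H\succ0$ and $G:=Q^T+Q-Q^TH^{-1}Q\succ0$. The optimality conditions of (1.3) give the inclusion in (2.2) with

$$Q=\begin{pmatrix}(1+\tau)D&0\\-\mathcal A&\frac1\beta I_l\end{pmatrix}.$$

The matrix $S=Q^T+Q$ is positive definite for $\tau>(m-4)/4$, and the matrix in (1.4) is $M=Q^{-T}S$. Thus (1.3)-(1.4) satisfies (2.2) with $H=\alpha^{-1}QS^{-1}Q^T$ and $G=(1-\alpha)S$.

Write $u^k=w^k-\tilde w^k$, $\xi^k=(a^k;e^k)$, $\rho_k=\|\xi^k\|_{H^{-1}}$ and $\delta_k=\|u^k-u^{k+1}\|_G$. Then $\operatorname{Res}(\tilde w^k)=O(\rho_k)$. The following lemma is standard and contains the main theorem of [22].

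**Lemma 1** *Let $b\in\mathcal B^*$ and let (2.2) hold. Then $w^k$ and $\tilde w^k$ converge to a common point $w^*\in\Omega^*$. With $\Delta_k=\Delta(\tilde x^k)$ defined by this point,*

$$\sum_k\Delta_k<\infty,\qquad\rho_k^2-\rho_{k+1}^2\ge\delta_k^2,\qquad\rho_k^2=o(1/k).$$

*Proof* For any $w^*\in\Omega^*$, (2.1) and (2.2) give

$$\|w^k-w^*\|_H^2-\|w^{k+1}-w^*\|_H^2=2(\xi^k)^T(\tilde w^k-w^*)+\|u^k\|_G^2\ge2\Delta_k+\|u^k\|_G^2.$$

So $\{w^k\}$ is bounded, and $\sum\Delta_k$ and $\sum\|u^k\|^2$ are finite. Every cluster point lies in $\Omega^*$, and the same inequality shows that it is the limit.

Next, $H^{-1}\xi^k=(\tilde w^k-\tilde w^{k+1})+(u^k-u^{k+1})$. Therefore

$$\rho_k^2-\rho_{k+1}^2=2(\xi^k-\xi^{k+1})^T(\tilde w^k-\tilde w^{k+1})+\delta_k^2\ge\delta_k^2$$

by the monotonicity of $T$. The sequence $\{\rho_k^2\}$ is nonincreasing and summable, so it is $o(1/k)$. □

### 2.3 Some basic facts about convex functions

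For a convex function $q:\mathcal V\to\Re$ and $K>0$, let $\mathcal C(q,K)$ be the set of points $z$ for which some $\lambda_z\in\mathcal V$ satisfies

$$q(y)\le q(z)+\lambda_z^T(y-z)+\frac K2\|y-z\|^2\qquad\forall\,y\in\mathcal V.$$

The next lemma is the sliding-paraboloid argument; see [8], and [1,18] for its rolling-ball form. We include a proof because we need the constants.

**Lemma 2** *Let $q:\mathcal V\to\Re$ be convex and $\Lambda$-Lipschitz.*

*(i) If $z\in\mathcal C(q,K)$ and $\mu\in\partial q(z')$, then $\|\mu-\lambda_z\|\le2K\|z'-z\|$.*

*(ii) The set $\mathcal C(q,K)$ is closed, and every ball $U$ of radius $\sigma$ satisfies*

$$\operatorname{vol}(U\setminus\mathcal C(q,K))\le\frac{d\Lambda}{K\sigma}\operatorname{vol}(U).$$

*Proof* Compare the lower bound $q(y)\ge q(z')+\mu^T(y-z')$ with the upper bound at $y=z+(\mu-\lambda_z)/K$. This gives

$$q(z')+\mu^T(z-z')+\frac1{2K}\|\mu-\lambda_z\|^2\le q(z).$$

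The case $z'=z$ shows that $\partial q(z)=\{\lambda_z\}$. Adding $q(z)+\lambda_z^T(z'-z)\le q(z')$, we get

$$\|\mu-\lambda_z\|^2\le2K(\mu-\lambda_z)^T(z'-z),\tag{2.3}$$

which proves (i).

Since $\|\lambda_z\|\le\Lambda$, the set $\mathcal C(q,K)$ is closed. By (2.3), the map $\Phi(z)=z-\lambda_z/K$ is nonexpansive on it, so $\Phi$ does not increase volume. For any $y$, the function $q-\frac K2\|\cdot-y\|^2$ has a maximizer $z$. This point lies in $\mathcal C(q,K)$ with $\lambda_z=K(z-y)$, so $\Phi(z)=y$ and $\|z-y\|\le\Lambda/K$.

If $\sigma>\Lambda/K$, it follows that $\Phi(U\cap\mathcal C(q,K))$ contains the concentric ball of radius $\sigma-\Lambda/K$. Then (ii) follows from $(1-t)^d\ge1-dt$. Otherwise (ii) is trivial. □

**Lemma 3** *Let $q_1,q_2,\ldots:\mathcal V\to\Re$ be convex and $\Lambda$-Lipschitz.*

*(i) If $\sum_j1/K_j<\infty$, then almost every $z$ lies in $\mathcal C(q_j,K_j)$ for all large $j$.*

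*(ii) Let $0<\nu<1$ and $0<r_j=O(2^{-j})$. Outside a set of Hausdorff dimension at most $d-1+\nu$, every $z$ satisfies $\operatorname{dist}(z,\mathcal C(q_j,r_j^{\nu-1}))\le r_j$ for all large $j$.*

*Proof* Part (i) follows from Lemma 2(ii) and the Borel–Cantelli lemma.

For (ii), fix a ball and let $E_j$ be the set of its points that violate the inequality at index $j$. Take a maximal $2r_j$-separated subset of $E_j$. The open balls of radius $r_j$ around its points are disjoint, miss $\mathcal C(q_j,r_j^{\nu-1})$, and lie in a fixed larger ball. By Lemma 2(ii), there are $O(r_j^{1-\nu-d})$ of them. The doubled balls cover $E_j$, and $\sum_jr_j^{1-\nu-d+s}<\infty$ for $s>d-1+\nu$. Hence $\limsup_jE_j$ has zero $s$-dimensional Hausdorff measure. Countably many balls cover $\mathcal V$. □

## 3 Algorithm

The new method keeps the proximal center of (1.3) fixed and corrects only the multiplier.

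### 3.1 A descent direction induced by (1.3)

Fix $x^0$ and put $w^0=(x^0;0)$. For $\epsilon\in(0,1]$, take $x^k=x^0$, $\tau=\epsilon-1$ and $\tilde\lambda^k=\mu$ in the second line of (1.3). One round then computes

$$x_\epsilon(\mu)=\arg\min_x\Big\{f(x)-\mu^T\mathcal Ax+\frac\epsilon2\|x-x^0\|_D^2\Big\}.$$

Define

$$\psi_\epsilon(\mu)=\max_x\Big\{\mu^T\mathcal Ax-f(x)-\frac\epsilon2\|x-x^0\|_D^2\Big\}+\frac{c\epsilon}2\|\mu\|^2,\qquad\phi_\epsilon(\mu)=\psi_\epsilon(\mu)-b^T\mu.$$

The function $\phi_\epsilon$ is strongly convex, and

$$\nabla\phi_\epsilon(\mu)=\mathcal Ax_\epsilon(\mu)-b+c\epsilon\mu.\tag{3.1}$$

Since $\|\mathcal Ax\|^2\le c\|x\|_D^2$, this gradient is Lipschitz with constant $c/\epsilon+c\epsilon\le L:=2c/\epsilon$.

Let $\lambda_\epsilon=\lambda_\epsilon(b)$ be the minimizer of $\phi_\epsilon$, and let $w_\epsilon=(x_\epsilon(\lambda_\epsilon);\lambda_\epsilon)$. For $b\in\mathcal B$, (3.1) shows that $\lambda_\epsilon\in\mathcal V$ and $\nabla\phi_\epsilon(\mathcal V)\subset\mathcal V$.

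For $w=(x_\epsilon(\mu);\mu)$ and $g=\nabla\phi_\epsilon(\mu)$, the optimality conditions read

$$(0;g)-\epsilon W(w-w^0)\in T(w).\tag{3.2}$$

Comparing (3.2) at $w$ and at $w_\epsilon$ gives $\epsilon\|w-w_\epsilon\|_W^2\le g^T(\mu-\lambda_\epsilon)$. Hence

$$\sqrt c\,\|\mu-\lambda_\epsilon\|\le\|w-w_\epsilon\|_W\le\frac{\|g\|}{\epsilon\sqrt c}.\tag{3.3}$$

### 3.2 The correction step

Starting from $z_0=y_0$, consider for $i=0,\dots,N-1$ the recursion

$$y_{i+1}=z_i-\frac1L\nabla\phi_\epsilon(z_i),\qquad z_{i+1}=y_{i+1}+s_i(y_{i+1}-y_i)+s_i'(y_{i+1}-z_i).$$

We use two choices of coefficients. The quoted bounds hold for every convex function with an $L$-Lipschitz gradient and a minimizer.

*Nesterov's method.* Take $t_0=1$, $t_{i+1}=(1+\sqrt{1+4t_i^2})/2$, $s_i=(t_i-1)/t_{i+1}$ and $s_i'=0$. The output $y_N$ satisfies [2, Theorem 4.4]

$$\phi_\epsilon(y_N)-\min\phi_\epsilon\le\frac{2L\|z_0-\lambda_\epsilon\|^2}{(N+1)^2}.$$

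*The method OGM-G of Kim and Fessler.* Take $t_N=1$, $t_i=(1+\sqrt{1+4t_{i+1}^2})/2$ for $1\le i<N$, $t_0=(1+\sqrt{1+8t_1^2})/2$, and

$$s_i=\frac{(t_i-1)(2t_{i+1}-1)}{t_i(2t_i-1)},\qquad s_i'=\frac{2t_{i+1}-1}{2t_i-1}.$$

The output $z_N$ satisfies [13, Theorem 6.1 and Proposition 6.1]

$$\|\nabla\phi_\epsilon(z_N)\|^2\le\frac{4L(\phi_\epsilon(z_0)-\min\phi_\epsilon)}{(N+1)^2}.$$

Following [15], let $\mathcal G_N(\mu)$ be the result of running the first method from $\mu$ and then the second method from its output. This takes $2N$ rounds, maps $\mathcal V$ into $\mathcal V$, and gives

$$\|\nabla\phi_\epsilon(\mathcal G_N(\mu))\|\le\frac{6c}{\epsilon N^2}\|\mu-\lambda_\epsilon\|.\tag{3.4}$$

### 3.3 The complete scheme

**Algorithm 1** Choose any $x^0$, $\beta>0$ and $\eta>0$, and set $\bar\lambda^0=0$. Stage $j=1,2,\dots$ uses $\epsilon=\epsilon_j:=2^{-j}$ and passes through the levels $s=0,1,\dots,j+3$. Level $s$ consists of the following steps.

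1. Set $\mu\leftarrow\bar\lambda^{j-1}$.
2. Repeat at most $j+4-s$ times: set $\mu\leftarrow\mathcal G_{2^s}(\mu)$ and test whether
$$\|\nabla\phi_\epsilon(\mu)\|\le\frac{c\epsilon}4\Big(\|\mu-\bar\lambda^{j-1}\|+\frac\eta j\Big).\tag{3.5}$$
3. As soon as (3.5) holds, set $\bar\lambda^j=\mu$ and $\bar w^j=(x_\epsilon(\mu);\mu)$, and end the stage.

The output $\hat w^k$ after $k$ rounds is $\bar w^j$ for the last completed stage $j$.

Besides solving (1.2), the method performs only vector operations on a fixed number of vectors in $\Re^l$. It needs no estimate of any problem constant. Its regularization factor $\tau=2^{-j}-1$ does not depend on $m$.

## 4 Convergence

### 4.1 The method (1.3)-(1.4) for almost every right-hand side

In the setting of Lemma 1, put $\zeta^k=P(\tilde\lambda^k-\lambda^*)$. We first show that a bound on $\zeta^k$ alone improves the rate.

**Lemma 4** *Let $0<\nu\le1$ and $\kappa>0$. Suppose that $\|\zeta^k\|\le\kappa\rho_k^{\nu/(1+\nu)}$ for all large $k$. Then*

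$$\limsup_{k\to\infty}k^{(1+\nu)/2}\rho_k\le C\kappa^{1+\nu},$$

*where $C$ depends only on $Q$, $H$ and $\nu$.*

*Proof* Below, $C$ denotes various constants of this kind. Since $e^k\in\mathcal V$, we may replace $\tilde\lambda^k-\lambda^*$ by $\zeta^k$ in every inner product with $e^k$ or $e^{k+1}$. The inclusion $a^{k+1}+\mathcal A^T\tilde\lambda^{k+1}\in\partial f(\tilde x^{k+1})$ gives

$$\begin{aligned}\Delta_k-\Delta_{k+1}&\ge(a^{k+1})^T(\tilde x^k-\tilde x^{k+1})+(\zeta^{k+1})^T(e^k-e^{k+1})\\&=(\xi^{k+1})^T(\tilde w^k-\tilde w^{k+1})+(e^k)^T\zeta^{k+1}-(e^{k+1})^T\zeta^k.\end{aligned}$$

With $\Psi_k=\Delta_k+(e^k)^T\zeta^k$, this becomes

$$\Psi_k-\Psi_{k+1}\ge(\xi^{k+1})^T(\tilde w^k-\tilde w^{k+1})+(e^k-e^{k+1})^T(\zeta^k+\zeta^{k+1}).$$

By (2.2), we have $\|e^k-e^{k+1}\|\le C\delta_k$ and

$$\tilde w^k-\tilde w^{k+1}=H^{-1}\xi^{k+1}+(H^{-1}Q-I)(u^k-u^{k+1}).$$

Young's inequality therefore yields

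$$\frac12\rho_{k+1}^2\le\Psi_k-\Psi_{k+1}+C\delta_k^2+C\delta_k(\|\zeta^k\|+\|\zeta^{k+1}\|).\tag{4.1}$$

For large $n$, choose $i\in[n,2n)$ with $\Delta_i\le n^{-1}\sum_{k\ge n}\Delta_k=o(1/n)$, and sum (4.1) over $i\le k<4n$. By Lemma 1, $\rho_k$ is nonincreasing, and over this range

$$\sum\delta_k^2\le\rho_n^2=o(1/n),\qquad\sum\delta_k\le\sqrt{3n}\,\rho_n.$$

Put $\omega=(1+2\nu)/(1+\nu)<2$. Since $\Delta_{4n}\ge0$, we have $\Psi_i-\Psi_{4n}\le\Delta_i+C\kappa\rho_n^\omega$. The sum has at least $2n$ terms, so

$$n\rho_{4n}^2\le o(1/n)+C\kappa\sqrt n\,\rho_n^\omega.$$

Multiply by $n^\nu$ and set $X_n=n^{(1+\nu)/2}\rho_n$. The result is

$$X_{4n}^2\le o(1)+C\kappa X_n^\omega.$$

As $\omega<2$, the sequence $\{X_{4^s}\}$ is bounded. Its upper limit $X$ satisfies $X^2\le C\kappa X^\omega$, that is, $X\le(C\kappa)^{1+\nu}$. Finally, $X_k\le4X_{4^s}$ for $4^s\le k<4^{s+1}$. □

**Theorem 1** *There are sets $\mathcal N$ and $\mathcal N_\gamma$ $(1/2<\gamma<1)$ in $\operatorname{aff}\mathcal B$, depending only on $f$ and $\mathcal A$, such that $\mathcal N$ has measure zero, $\mathcal N_\gamma$ has Hausdorff dimension at most $d-2+2\gamma$, and the following holds. Let $b\in\mathcal B^*$, and run (1.3)-(1.4) from any starting point with $\tau>(m-4)/4$ and $\alpha\in(0,1)$, or any other method satisfying (2.2). Then the iterates converge to a saddle point, and*

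*(i) $\operatorname{Res}(\tilde w^k)=o(1/k)$ if $b\notin\mathcal N$;*

*(ii) $\operatorname{Res}(\tilde w^k)=O(k^{-\gamma})$ if $b\notin\mathcal N_\gamma$.*

*Proof* Let $w^*$ be the limit given by Lemma 1. Throughout, $Y$ ranges over the countably many closed balls in the $x$-space with rational center and radius.

*Step 1: a bound on $\zeta^k$.* Suppose that $x^*\in Y$, and that for every small $h\in\mathcal V$ there is a point $x_h$ with

$$x_h\in Y,\qquad\mathcal Ax_h=b+h,\qquad f(x_h)\le f(x^*)+(\lambda^*)^Th+K\|h\|^{1+\nu},\tag{4.2}$$

where $K>0$. The subgradient inequality at $\tilde x^k$, together with $\Delta_k\ge0$, gives

$$K\|h\|^{1+\nu}\ge(a^k)^T(x_h-\tilde x^k)+(\zeta^k)^T(h-e^k).$$

Take $h$ in the direction of $\zeta^k$ with $\|h\|^\nu=\|\zeta^k\|/(2K)$. This choice is admissible for large $k$, because $\zeta^k\to0$. We obtain

$$\|\zeta^k\|^{1+1/\nu}\le C(2K)^{1/\nu}\big(\operatorname{diam}Y+\|\tilde w^k-w^*\|\big)\rho_k,\tag{4.3}$$

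where $C$ depends only on $H$.

*Step 2: proof of (i).* The value function $p(b')=\inf\{f(x)\mid\mathcal Ax=b'\}$ is convex. It is finite on $\mathcal B$, since a multiplier supplies an affine minorant. By Alexandrov's theorem (see [1]), $p$ has a second-order Taylor expansion at almost every point of $\operatorname{ri}\mathcal B$.

Let $E_Y$ be the set of $b'\in\operatorname{ri}\mathcal B$ for which (1.1) has an optimal solution in $Y$. This set is relatively closed, because $p$ is continuous on $\operatorname{ri}\mathcal B$, $f$ is closed and $Y$ is compact. Let $\mathcal N$ consist of

- the relative boundary of $\mathcal B$;
- the points of $\operatorname{ri}\mathcal B$ at which $p$ has no second-order expansion;
- for each $Y$, the points of $E_Y$ that are not Lebesgue density points of $E_Y$.

Then $\mathcal N$ has measure zero.

Let $b\notin\mathcal N$. Since $P\lambda^*$ is a subgradient of $p$ at $b$, there is $K>0$ such that

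$$p(b+h)\le p(b)+(\lambda^*)^Th+\frac K2\|h\|^2$$

for all small $h\in\mathcal V$. Take any $Y$ containing $x^*$. Then $b$ is a density point of $E_Y$. For small $h\neq0$, more than half of the ball with center $b+h$ and radius $\|h\|$ therefore lies in $E_Y$. So $b+h\pm z\in E_Y$ for some $z$ with $\|z\|\le\|h\|$.

The midpoint of the two corresponding solutions in $Y$ satisfies (4.2) with $\nu=1$ and the same $K$. As $K$ does not depend on $Y$, and $Y$ can be arbitrarily small, (4.3) shows that the hypothesis of Lemma 4 holds with $\nu=1$ for every $\kappa>0$. Hence $\rho_k=o(1/k)$.

*Step 3: proof of (ii).* Put $\nu=2\gamma-1$. For each $Y$ whose interior meets $\operatorname{dom}f$, let

$$p_Y(b')=\min\{f(x)\mid x\in Y,\ \mathcal Ax=b'\}.$$

The domain of this convex function has affine hull $\operatorname{aff}\mathcal B$. Cover its relative interior by the interiors of countably many closed balls contained in it. On each such ball, $p_Y$ agrees with a globally Lipschitz convex function $q$. Apply Lemma 3(ii) with $q_j=q$ and $r_j=2^{-j}$. Let $\mathcal N_\gamma$ be the union of all the resulting exceptional sets and of the relative boundaries of the sets $\operatorname{dom}p_Y$. Its dimension is at most $d-1+\nu=d-2+2\gamma$.

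Let $b\notin\mathcal N_\gamma$. Choose $Y$ with $x^*$ in its interior, and choose one of the functions $q$ that agrees with $p_Y$ near $b$. Then $q(b)=f(x^*)$ and $P\lambda^*\in\partial q(b)$. For large $j$, some point of $\mathcal C(q,r_j^{\nu-1})$ lies within distance $r_j$ of $b$. By Lemma 2(i), any two subgradients of $q$ at points within distance $r_j$ of $b$ differ by at most $8r_j^\nu$. For $r_j/2<\|h\|\le r_j$, this gives

$$q(b+h)\le q(b)+(\lambda^*)^Th+16\|h\|^{1+\nu}.$$

Thus (4.2) holds with $K=16$. Now (4.3) and Lemma 4 give $\rho_k=O(k^{-\gamma})$. □

*Remark 1* In the variables $A_ix_i$, the practical scheme of [22] and the rank-two method of [10] also have the form (2.2). Theorem 1 therefore applies to them.

### 4.2 Algorithm 1 for every right-hand side

Write $\lambda_j^*=\lambda_{\epsilon_j}(b)$, $w_j^*=w_{\epsilon_j}$ and $R_j=\|\bar\lambda^{j-1}-\lambda_j^*\|$.

**Lemma 5** *Let $b\in\mathcal B$. Stage $j$ ends within $96\cdot2^j$ rounds, and*

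$$\|\nabla\phi_{\epsilon_j}(\bar\lambda^j)\|\le\frac{c\epsilon_j}3\Big(R_j+\frac\eta j\Big),\qquad R_{j+1}\le\frac13\Big(R_j+\frac\eta j\Big)+\|\lambda_j^*-\lambda_{j+1}^*\|.\tag{4.4}$$

*If $\Lambda\ge\eta$ and $\|\lambda_j^*\|\le\Lambda$ for all $j$, then $R_j\le4\Lambda$ for all $j$.*

*Proof* Put $\epsilon=\epsilon_j$ and $g=\nabla\phi_\epsilon(\mu)$. If $\|g\|\le c\epsilon R_j/5$, then (3.3) gives $\|\mu-\bar\lambda^{j-1}\|\ge4R_j/5$. Hence

$$\|g\|\le c\epsilon R_j/5\quad\Longrightarrow\quad\mu\text{ passes the test (3.5)}.\tag{4.5}$$

By (3.4), the first run at level $s$ produces

$$\|g\|\le\frac{6cR_j}{\epsilon4^s}=6c\epsilon R_j4^{j-s}.\tag{4.6}$$

Since $6/64<1/5$, the stage ends at level $j+3$ at the latest. A run at level $s$, including its test, costs at most $3\cdot2^s$ rounds. The total is therefore at most

$$3\sum_{s=0}^{j+3}2^s(j+4-s)\le96\cdot2^j.$$

For the accepted point, (3.5) and (3.3) give $\|g\|\le\frac14\|g\|+\frac{c\epsilon}4(R_j+\eta/j)$. This is the first inequality in (4.4), and the second follows from it by (3.3). The last assertion follows by induction from $R_1\le\Lambda$. □

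For $b\in\mathcal B^*$, let $\Gamma(b)=\max\{\operatorname{dist}_W(w^0,\Omega^*),\sqrt c\,\eta\}$.

**Theorem 2** *For every $b\in\mathcal B^*$, the sequence $\{\bar w^j\}$ generated by Algorithm 1 converges to the $W$-projection of $w^0$ onto $\Omega^*$. Moreover, for every $j\ge1$ and every $k$ by which the first stage has ended,*

$$\operatorname{Res}(\bar w^j)\le5\Gamma(b)2^{-j},\qquad\operatorname{Res}(\hat w^k)\le\frac{1920\,\Gamma(b)}k.\tag{4.7}$$

*Proof* Let $w^\dagger$ be the projection, and write $\Gamma=\Gamma(b)$. By (3.2) and monotonicity, $(w_j^*-w^\dagger)^TW(w^0-w_j^*)\ge0$. Hence

$$\sqrt c\,\|\lambda_j^*\|\le\|w_j^*-w^0\|_W\le\|w^\dagger-w^0\|_W\le\Gamma.\tag{4.8}$$

By (3.2), every cluster point of $\{w_j^*\}$ lies in $\Omega^*$. By (4.8), it must be $w^\dagger$. So $w_j^*\to w^\dagger$, and (4.4) gives $R_j\to0$. Then (3.3) and (4.4) give $\bar w^j\to w^\dagger$.

Now apply Lemma 5 with $\Lambda=\Gamma/\sqrt c$, and put $g=\nabla\phi_{\epsilon_j}(\bar\lambda^j)$. We get $\|g\|/\sqrt c\le\frac53\epsilon_j\Gamma$ and $\|\bar w^j-w_j^*\|_W\le\frac53\Gamma$. By (3.2) and (4.8),

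$$\operatorname{Res}(\bar w^j)\le\frac{\|g\|}{\sqrt c}+\epsilon_j\|\bar w^j-w^0\|_W\le\frac{13}3\epsilon_j\Gamma.$$

If $j$ is the last stage completed after $k$ rounds, then $k<96\sum_{i=1}^{j+1}2^i<384\cdot2^j$. This proves (4.7). □

### 4.3 Algorithm 1 for almost every right-hand side

Let $U\subset\operatorname{aff}\mathcal B$ be a closed ball of radius $\sigma$, and let $2U$ be the concentric ball of radius $2\sigma$. Suppose that $2U\subset\mathcal B$, that $\Lambda\ge\eta$, and that

$$\|\lambda_{\epsilon_j}(b')\|\le\Lambda\qquad\forall\,b'\in2U,\ j\ge1.\tag{4.9}$$

Define, for $b'\in\operatorname{aff}\mathcal B$,

$$q_j(b')=\max\{\mu^Tb'-\psi_{\epsilon_j}(\mu)\mid\mu\in\mathcal V,\ \|\mu\|\le\Lambda\},\qquad r_j=\frac{c\eta2^{-j}}{4j}.$$

The functions $q_j$ are convex and $\Lambda$-Lipschitz. They do not depend on the right-hand side given to the algorithm, because the center $x^0$ never moves. By (4.9), $\lambda_{\epsilon_j}(b')$ attains the maximum when $b'\in2U$, so

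$$\lambda_{\epsilon_j}(b')\in\partial q_j(b')\qquad\forall\,b'\in2U.\tag{4.10}$$

**Lemma 6** *Let $b\in U$, $K\ge\Lambda/\sigma$ and $\operatorname{dist}(b,\mathcal C(q_j,K))\le r_j$. Then stage $j$ ends within $6(j+4)\big(1+24\sqrt{cK2^j}\big)$ rounds.*

*Proof* Put $\epsilon=\epsilon_j$. Suppose that $\mu\in\mathcal V$ fails the test (3.5) and that $g=\nabla\phi_\epsilon(\mu)$ satisfies $\|g\|\le\sigma$. Then $\|g\|>r_j$, $b+g\in2U$ and $\mu=\lambda_\epsilon(b+g)$. By (4.10), $\mu\in\partial q_j(b+g)$ and $\lambda_j^*\in\partial q_j(b)$. Apply Lemma 2(i) twice, at a point of $\mathcal C(q_j,K)$ nearest to $b$. This gives

$$\|\mu-\lambda_j^*\|\le2K(\|g\|+r_j)+2Kr_j\le6K\|g\|.\tag{4.11}$$

Let $s\ge0$ be the least integer such that $N=2^s$ satisfies $N^2\ge144cK/\epsilon$. We claim that the stage ends at a level not exceeding $s$. This is clear if $s\ge j+3$.

Otherwise, suppose that level $s$ is reached. By (4.6) and $R_j\le4\Lambda$, its first run gives $\|g\|\le\Lambda/(6K)\le\sigma$. As long as the test fails, (3.4) and (4.11) show that each further run multiplies $\|g\|$ by at most $36cK/(\epsilon N^2)\le1/4$. By (4.6), after $j+4-s$ runs we would have $\|g\|\le6c\epsilon R_j/64$, and the test is then passed by (4.5). This proves the claim.

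The levels up to $s$ cost at most $6(j+4)N$ rounds, and $N\le1+24\sqrt{cK/\epsilon}$. □

**Theorem 3** *Fix $f$, $\mathcal A$, $x^0$, $\beta$ and $\eta$, and let $\hat w^k$ be the output of Algorithm 1.*

*(i) For almost every $b\in\mathcal B^*$,*

$$\operatorname{Res}(\hat w^k)=O\Big(\frac{(\log k)^{3+\delta}}{k^2}\Big)\qquad\text{for every }\delta>0.$$

*(ii) For $1<\gamma<2$, the set of $b\in\mathcal B^*$ for which $\operatorname{Res}(\hat w^k)$ is not $O(k^{-\gamma})$ has Hausdorff dimension at most $d+1-2/\gamma$.*

*Proof* We first verify (4.9) whenever $2U\subset\operatorname{ri}\mathcal B$. Let $\lambda'$ be a multiplier for some right-hand side in $\mathcal B^*$. Then the conjugate value $f^*(\mathcal A^T\lambda')$ is finite. For $0<\epsilon\le1$ and $b'\in\mathcal B$, the conjugate of $\psi_\epsilon$ satisfies

$$(\lambda')^Tb'-f^*(\mathcal A^T\lambda')-\frac c2\|\lambda'\|^2\le\psi_\epsilon^*(b')\le\inf\Big\{f(x)+\frac12\|x-x^0\|_D^2\ \Big|\ \mathcal Ax=b'\Big\}.$$

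The right side is a finite convex function on $\mathcal B$. So the convex functions $\psi_\epsilon^*$ are uniformly bounded on a ball in $\operatorname{ri}\mathcal B$ slightly larger than $2U$. The vector $\lambda_\epsilon(b')\in\mathcal V$ is a subgradient of $\psi_\epsilon^*$ at $b'$. It is therefore bounded on $2U$ uniformly in $\epsilon$, which is (4.9).

Countably many such balls $U$ cover $\operatorname{ri}\mathcal B$, and the relative boundary is negligible in both assertions. It thus suffices to consider $b$ in one ball $U$. Let $k_j$ be the number of rounds used by the first $j$ stages. If $\hat w^k=\bar w^j$, then $k<k_{j+1}$, and $\operatorname{Res}(\hat w^k)\le5\Gamma(b)2^{-j}$ by Theorem 2.

(i) Take $K_j=j^{1+\delta}$. By Lemma 3(i), almost every $b\in U$ lies in $\mathcal C(q_j,K_j)$ for all large $j$. Lemmas 5 and 6 then give

$$k_{j+1}=O\big(j^{(3+\delta)/2}2^{j/2}\big),$$

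and hence $2^{-j}=O(j^{3+\delta}/k^2)$. If $j\le2\log_2k$, this is the required bound. Otherwise $2^{-j}\le k^{-2}$. Taking the union of the null sets for $\delta=1,\frac12,\frac13,\dots$ proves (i).

(ii) Take $\nu\in(2-2/\gamma,1)$ and $K_j=r_j^{\nu-1}$. By Lemma 3(ii), outside a set of dimension at most $d-1+\nu$, Lemma 6 applies for all large $j$. Then

$$k_{j+1}=O\big(j^{3/2}2^{j(2-\nu)/2}\big)=O(2^{j/\gamma}),$$

so $2^{-j}=O(k^{-\gamma})$. Letting $\nu\downarrow2-2/\gamma$ proves (ii). □

The constants in Theorem 3 depend on $b$. The next result controls them in the sense of smoothed analysis [19].

**Theorem 4** *Let $U$ be a ball of radius $\sigma$ such that $2U\subset\mathcal B^*$ and $\Gamma(b')\le\Gamma$ on $2U$. Let $0<\mathrm{tol}\le\Gamma$, $0<\delta<1$ and $J=\lceil\log_2(5\Gamma/\mathrm{tol})\rceil$. If $b$ is uniformly distributed in $U$, then with probability at least $1-\delta$, Algorithm 1 reaches $\operatorname{Res}\le\mathrm{tol}$ within*

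$$C\bigg(J^2+J^{3/2}\,\Gamma\sqrt{\frac{d\sqrt c}{\delta\,\sigma\,\mathrm{tol}}}\bigg)$$

*rounds, where $C$ is an absolute constant.*

*Proof* By (4.8), condition (4.9) holds with $\Lambda=\Gamma/\sqrt c$. Take $K=Jd\Lambda/(\delta\sigma)$. By Lemma 2(ii), with probability at least $1-\delta$ we have $b\in\mathcal C(q_j,K)$ for all $j\le J$. Summing the bound of Lemma 6 over these stages gives

$$k_J\le6(J+4)\big(J+82\sqrt{cK2^J}\big).$$

It remains to use $2^J\le10\Gamma/\mathrm{tol}$ and (4.7). □

*Remark 2* Our comparisons concern splitting methods whose coordination step uses only vector operations. Cutting-plane methods [14] applied to the dual have logarithmic dependence on the accuracy in fixed dimension, but their standard forms store and update matrices of order $l$. Also, for an exceptional $b$, Theorem 2 does not improve on the accelerated rates in [3,20].

## 5 A sharpness example

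We show that the exponent in Theorem 1(i) is optimal. Let $m\ge3$, $l=1$, $A_i=1$ and $\mathcal X_i=\Re$, and take

$$\theta_1(t)=\theta_2(t)=\varphi(t):=\int_0^{|t|}e^{-1/s}\,ds,\qquad\theta_i=0\quad(i\ge3).$$

Here $\mathcal B^*=\Re$. The saddle points are the feasible points with $x_1=x_2=0$ and $\lambda=0$. Since $\varphi$ is flat at the origin, no Hölder error bound in terms of $\operatorname{Res}$ holds for any $b$.

**Proposition 1** *For every $b\in\Re$, $\beta>0$, $\tau>(m-4)/4$ and $\alpha\in(0,1)$, there is a starting point for (1.3)-(1.4) such that $\operatorname{Res}(\tilde w^k)$ is not $O(k^{-1-\delta})$ for any $\delta>0$.*

*Proof* Put $r=(1+\tau)\beta$. Choose $t_0>0$ so small that $2\varphi'(t)/r\le t/2$ on $(0,t_0]$. Suppose that $w^k=(t_k,-t_k,b,0,\dots,0;0)$ with $0<t_k\le t_0$. Then (1.3) gives

$$\tilde w^k=(\tilde t_k,-\tilde t_k,b,0,\dots,0;0),\qquad\tilde t_k+\varphi'(\tilde t_k)/r=t_k.$$

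For this $u^k$ we have $Qu^k=Q^Tu^k$, and hence $Mu^k=2u^k$. So $w^{k+1}$ has the same form, with

$$t_{k+1}=t_k-2\alpha\varphi'(\tilde t_k)/r\in[t_k/2,\,t_k).$$

By Lemma 1, $t_k\to0$. Moreover, $\operatorname{Res}(\tilde w^k)=\sqrt{2/\beta}\,\varphi'(\tilde t_k)$. If this were $O(k^{-1-\delta})$, summing the recursion would give $t_k=O(k^{-\delta})$. However, for every $s>0$,

$$t_{k+1}^{-s}-t_k^{-s}\le s(t_k/2)^{-s-1}\cdot\frac2re^{-1/t_k}=O(1).$$

Thus $t_k^{-s}=O(k)$, which is a contradiction when $s>1/\delta$. □

On the same data, Theorem 3 gives Algorithm 1 the rate $k^{-2}$, up to logarithmic factors, for any fixed $x^0$ and almost every $b$.

## 6 Conclusions

Under the hypotheses of the convergence theorem of Xu and He, their method has last-iterate residual $o(1/k)$ for almost every right-hand side, and this exponent is sharp. With a fixed proximal center and a correction acting on the multiplier, the same predictor gives a convergent parallel method with residual $O(1/k)$ whenever a saddle point exists. For a fixed starting point and fixed parameters, its residual is $O((\log k)^{3+\delta}/k^2)$ for almost every right-hand side.

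These results do not decide whether a prescribed right-hand side is exceptional. We have not shown that the exponent $2$, the logarithmic factors or the dimension bounds are optimal, and we have not tested Algorithm 1 numerically. Standard facts from convex analysis used above can be found in [12].
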